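\documentclass{article}

\usepackage{algorithm}
\usepackage{amsfonts, amsmath, amsthm}
\numberwithin{equation}{section}
\usepackage{hyperref}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ve}[2]{\langle #1 , #2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wb}{W_{\mathrm{best}}}
\newcommand{\Wo}{W_{\mathrm{obl}}}

\title{The optimal order of updates in the block coordinate descent method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how fast block coordinate descent (BCD) with the standard stepsizes $1/L_i$ can minimize a smooth convex function of $p$ blocks when the order of the updates is free. We show that the optimal worst-case error after $n$ block steps is of order $pR^2\ln^2(1+\min\{n,p\})/n$, where $R$ is the initial distance to a minimizer. The lower bound holds even if the order is chosen with full knowledge of the function. The upper bound is attained by a simple random order that never looks at the function and favors the blocks it drew first. Cyclic orders, random permutations and independent sampling all have worst-case error at least of order $p^2R^2/(n+p)$, so for $n\ge p$ the new order gains a factor of order $p/\ln^2p$ over them. We also give a deterministic gradient-based order with a dimension-free $\ln^2n/n$ rate in the initial $\ell_1$ distance, which is again optimal.
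\end{abstract}

\section{Introduction and problem statement}
\label{sec:intro}

We study block coordinate descent (BCD) for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^D} f(x).
\end{equation}
The identity matrix is split into $p$ groups of columns, $\mathbf{I}_D=[\mathbf{U}_1,\dots,\mathbf{U}_p]$, and we write $x^{(i)}=\mathbf{U}_i^\top x$ and $\nabla_if=\mathbf{U}_i^\top\nabla f$. There are two standing assumptions.
\begin{itemize}
\item The function $f$ belongs to $\mathcal{F}_{\mathbf{L},\mathbf{U}}(\mathbb{R}^D)$. That is, it is convex and differentiable, and
\[
\|\nabla_if(x+\mathbf{U}_ih)-\nabla_if(x)\|\le L_i\|h\|\qquad\text{for all }x,\ h\text{ and }i.
\]
\item The function $f$ has a minimizer $x_*$. We put $f_*=f(x_*)$.
\end{itemize}
Given a starting point $x_0$ and an \emph{order} $i_0,i_1,\ldots\in\{1,\dots,p\}$, in which repetitions are allowed, BCD computes
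\begin{equation}\label{eq:step}
x_{t+1}=x_t-\frac{1}{L_{i_t}}\mathbf{U}_{i_t}\nabla_{i_t}f(x_t).
\end{equation}
The index $t$ counts block steps, not cycles. We measure the initial distance by
\[
R^2=\sum_{i=1}^pL_i\|x_0^{(i)}-x_*^{(i)}\|^2
\qquad\text{or by}\qquad
A=\sum_{i=1}^p\sqrt{L_i}\,\|x_0^{(i)}-x_*^{(i)}\|\le\sqrt p\,R .
\]

Shi and Liu~\cite{SL} applied the Performance Estimation Problem (PEP) of Drori and Teboulle~\cite{DT} to the cyclic order, with equal block sizes and equal $L_i$. They arrived at a bound of the form
\begin{equation}\label{eq:SL}
f(x_n)-f_*\le\frac{pR^2}{4n+2}.
\end{equation}
They state it with the radius of the initial level set in place of the initial distance, but their relaxation uses that radius only as an upper bound on the distance. Kamri, Glineur, Hendrickx and Necoara~\cite{KGHN} point out that the theorem of~\cite{SL} is false as stated. Still, the right side of~\eqref{eq:SL} is a natural target. On a function of the sum of the blocks, BCD is gradient descent whatever the order, and this example, which is the one used in~\cite{KGHN}, shows that no order can do better than~\eqref{eq:SL}. This leads to our question:
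\begin{quote}
\emph{Is there any order of the updates for which~\eqref{eq:SL} holds, at least up to a constant factor?}
\end{quote}

The known guarantees do not answer it. The bounds for the cyclic order in~\cite{BT,SH} use the level-set radius, and so does Nesterov's $O(p/n)$ bound for uniform sampling~\cite[Theorem~1]{N12}. That radius can be arbitrarily larger than $R$. In terms of $R$, the best published bound for~\eqref{eq:step} that we know of, up to constant factors, is the one for independent uniform sampling (\cite[Theorem~5]{N12}, \cite[Theorem~1]{LX}):
\begin{equation}\label{eq:LX}
\E f(x_n)-f_*\le\frac{p}{n+p}\Big(\frac{R^2}{2}+f(x_0)-f_*\Big).
\end{equation}
The initial gap can be as large as $pR^2/2$, so~\eqref{eq:LX} misses~\eqref{eq:SL} by a factor of order $p$ when $n\ge p$. Fixed non-uniform distributions are studied in~\cite{N12,QR}; we will see that they cannot remove this factor.

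Greedy selection does not give~\eqref{eq:SL} either. On least squares problems with unit columns the Gauss--Southwell rule is matching pursuit, whose worst-case error in terms of $A$ decays more slowly than $A^2n^{-0.37}$~\cite{KS}. The closest earlier work comes from that setting. Livshits's recursive greedy algorithm~\cite{Liv} modifies matching pursuit by going back to earlier dictionary elements, and it reaches the optimal exponent. Both of our orders use the idea of going back to earlier blocks.

To make the question precise, we put the order among the variables of the PEP. For $b\in[1,p]$, let $\mathcal{I}_b$ be the set of triples $(f,x_0,x_*)$ as above with $R>0$ and
\begin{equation}\label{eq:gap}
f(x_0)-f_*\le\frac{pR^2}{2b}.
\end{equation}
For $b=1$ this is no restriction, by Lemma~\ref{lem:basic} below. If all $L_i$ equal $L_c$ and $\nabla f$ is $L$-Lipschitz with $L_c\le L\le pL_c$, then~\eqref{eq:gap} holds with $b=pL_c/L$. Define
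\begin{equation}\tag{P}\label{P}
\Wb=\sup_{\mathcal{I}_b}\ \min_{i_0,\dots,i_{n-1}}\frac{f(x_n)-f_*}{R^2},
\qquad
\Wo=\inf_{\mathcal{D}}\ \sup_{\mathcal{I}_b}\ \frac{\E_{\mathcal{D}}f(x_n)-f_*}{R^2},
\end{equation}
where $\mathcal{D}$ runs over the probability distributions on orders. In $\Wb$ the order may depend on the whole instance. In $\Wo$ it is \emph{oblivious}: it is drawn independently of the instance. Clearly $\Wb\le\Wo$. Throughout the paper $n\ge1$ and
\[
\nu=\min\{n,p\},\qquad \Lambda=\ln(1+\nu/b).
\]

We prove that both values in~\eqref{P} are of order $(1+\Lambda)^2p/(n+b)$. So the answer to the question is no, the loss is exactly a squared logarithm, and knowing the function is worth only a constant factor. The optimal rate is attained by the following scheme.

\begin{algorithm}[H]
\caption{BCD with a reinforced random order}
\label{alg:random}

\textbf{Input}: $x_0\in\mathbb{R}^D$ and $b\in[1,p]$ (the choice $b=1$ is always valid).

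1: Set $k=0$ and $\omega_i=1/(2p)$ for $i=1,\dots,p$.

2: \textbf{for} $t=0,1,\dots$

3: \quad Draw $i_t=i$ with probability $\omega_i/\sum_j\omega_j$ and take the step~\eqref{eq:step}.

4: \quad If $i_t$ has not been drawn before, increase $k$ by one and then set $\omega_{i_t}=1/(b+k)$.
\end{algorithm}

Both bounds come from one effect. The $k$th block to be touched may be moved by about $A/k$, far more than its own distance to the solution. These displacements add up to about $A\ln\nu$, and the function may force all of them to be undone later. Algorithm~\ref{alg:random} revisits each block at a rate proportional to the displacement that it may have suffered.

\subsection{Lemmas}
\label{sec:lemmas}

The change of variables $x^{(i)}\mapsto\sqrt{L_i}\,x^{(i)}$ preserves $R$, $A$ and the form of~\eqref{eq:step}. We therefore assume from now on that $L_1=\dots=L_p=1$. The first two lemmas are standard.

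\begin{lemma}\label{lem:basic}
For every $x$ and $i$,
\begin{equation}\label{eq:descent}
f(x-\mathbf{U}_i\nabla_if(x))\le f(x)-\tfrac12\|\nabla_if(x)\|^2 .
\end{equation}
Moreover, $f(x_0)-f_*\le A^2/2\le pR^2/2$.
\end{lemma}

\begin{lemma}\label{lem:chernoff}
Let $\xi_0,\dots,\xi_{n-1}\in[0,1]$ be random variables, each with conditional mean at least $\mu/n$ given the past, where $\mu>0$. Then for $0<\varepsilon<1$,
\[
\mathbb{P}\Big(\sum_t\xi_t\le(1-\varepsilon)\mu\Big)\le e^{-\varepsilon^2\mu/2}.
\]
\end{lemma}

The third lemma describes the function used for the lower bound. It is the Moreau envelope of a linear function on the nonnegative orthant. The metric is given by a matrix of the type used as a hard quadratic for the cyclic order in~\cite{SY,LW}.

\begin{lemma}\label{lem:hard}
Let $\beta\ge1$, $\sigma>0$ and $c=\beta/(\beta+1)$. For $x\in\mathbb{R}^p$ let
\begin{equation}\label{eq:hard}
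F(x)=c\min_{z\ge0,\ u=x-z}\Big\{\sigma\one^\top z+\frac12\|u\|^2+\frac{(\one^\top u)^2}{2\beta}\Big\}.
\end{equation}
Then $F$ is convex and differentiable, and $F\ge F(0)=0$. Its gradient is $1$-Lipschitz coordinate-wise and $(1+p/\beta)$-Lipschitz globally. If $(z,u)$ attains the minimum and $s=-\one^\top u/\beta$, then for every $i$
\begin{equation}\label{eq:kkt}
\nabla_iF(x)=c\,(u_i-s),\qquad u_i\le x^{(i)},\qquad u_i\le s+\sigma .
\end{equation}
\end{lemma}

All three lemmas are proved in the appendix.

\section{Bounds on the PEP}
\label{sec:bounds}

We write $\delta_t=f(x_t)-f_*$. By~\eqref{eq:descent}, this sequence is nonincreasing for every order.

\subsection{An upper bound from the reinforced order}
\label{sec:upper}

Run Algorithm~\ref{alg:random} on an instance in $\mathcal{I}_b$. Let $\omega_{t,i}$ and $k_t$ be the weights and the counter just before step $t$, and put
\[
\Omega_t=\sum_i\omega_{t,i},\qquad M_t=b+k_t+1 .
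\]
Call a block \emph{old} if it has been drawn before, and \emph{new} otherwise. Since $b+k_t\le2p$, every weight is at least $1/(2p)$. For $t\le n$ we have $k_t\le\nu$, so
\begin{equation}\label{eq:Omega}
\Omega_t\le\frac12+\sum_{j=1}^{\nu}\frac1{b+j}\le\frac12+\Lambda .
\end{equation}

We use the potential behind~\eqref{eq:LX} with two changes: the metric follows the weights, and time is measured by a random clock. Let
\[
\tau_0=2(b+1),\qquad \tau_{t+1}=\tau_t+\frac1{p\,\omega_{t,i_t}},\qquad
\Psi_t=\frac12\sum_{i=1}^p\frac{\|x_t^{(i)}-x_*^{(i)}\|^2}{\omega_{t,i}}+\tau_t\delta_t .
\]
The clock advances by $2$ whenever a new block is drawn. Hence $\tau_t\ge2M_t$ for all $t$.

Condition on the first $t$ draws, and abbreviate $\omega_i=\omega_{t,i}$, $g_i=\nabla_if(x_t)$ and $e_i=x_t^{(i)}-x_*^{(i)}$. Let $\Delta_i$ be the value of $\Psi_{t+1}-\Psi_t$ if $i_t=i$, and let $r_i$ be the value of $\omega_{t,i}/\omega_{t+1,i}$ in that case. By~\eqref{eq:descent},
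\[
\tau_{t+1}\delta_{t+1}\le\tau_t\delta_t-\frac{\tau_t}2\|g_i\|^2+\frac{\delta_t}{p\,\omega_i},
\]
and therefore
\[
\omega_i\Delta_i\le\frac{\delta_t}p-\frac{\tau_t\omega_i}2\|g_i\|^2+\frac{r_i}2\|e_i-g_i\|^2-\frac12\|e_i\|^2 .
\]
If block $i$ is old, then $r_i=1$ and $\tau_t\omega_i\ge1$, so
\begin{equation}\label{eq:old}
\omega_i\Delta_i\le\frac{\delta_t}p-\ve{g_i}{e_i}.
\end{equation}
If block $i$ is new, then $r_i=M_t/(2p)\le1$ and $\tau_t\omega_i\ge2r_i$, so
\begin{align}
\omega_i\Delta_i&\le\frac{\delta_t}p-\ve{g_i}{e_i}+(1-r_i)\ve{g_i}{e_i}-\frac{r_i}2\|g_i\|^2-\frac{1-r_i}2\|e_i\|^2\nonumber\\
&\le\frac{\delta_t}p-\ve{g_i}{e_i}+\frac{\|e_i\|^2}{2r_i}
=\frac{\delta_t}p-\ve{g_i}{e_i}+\omega_i\,\frac{2p^2\|e_i\|^2}{M_t}.\label{eq:new}
\end{align}
Convexity gives $\delta_t\le\sum_i\ve{g_i}{e_i}$. Summing~\eqref{eq:old} and~\eqref{eq:new} over the blocks and dividing by $\Omega_t$, we get
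\begin{equation}\label{eq:drift}
\E_t[\Psi_{t+1}-\Psi_t]\le\E_t\Big[\mathbf{1}_{\{i_t\text{ is new}\}}\frac{2p^2\|x_0^{(i_t)}-x_*^{(i_t)}\|^2}{M_t}\Big].
\end{equation}
Here $\E_t$ is the conditional expectation, and we used that a new block still has its initial value.

Almost surely every block is drawn eventually. Let $\pi(j)$ be the $j$th distinct block drawn. The law of the order does not depend on $f$ and is invariant under relabeling the blocks, so each $\pi(j)$ is uniform on $\{1,\dots,p\}$. Summing~\eqref{eq:drift} over $t<n$ gives
\[
\E\Psi_n\le\Psi_0+\sum_{j=1}^{\nu}\frac{2p^2\,\E\|x_0^{(\pi(j))}-x_*^{(\pi(j))}\|^2}{b+j}\le\Psi_0+2\Lambda pR^2 .
\]
By~\eqref{eq:gap}, $\Psi_0=pR^2+2(b+1)\delta_0\le3pR^2$. Hence
\begin{equation}\label{eq:clocked}
\E[\tau_n\delta_n]\le(2\Lambda+3)\,pR^2 .
\end{equation}

It remains to remove the clock. The variables $\xi_t=1/(2p\,\omega_{t,i_t})$ lie in $[0,1]$, and $\tau_n\ge2\sum_{t<n}\xi_t$. By~\eqref{eq:Omega}, $\E_t\xi_t=1/(2\Omega_t)\ge1/(2\Lambda+1)$, so Lemma~\ref{lem:chernoff} applies with $\mu=n/(2\Lambda+1)$. On the event $\tau_n>2(1-\varepsilon)\mu$ we use~\eqref{eq:clocked}. The complementary event has probability at most $e^{-\varepsilon^2\mu/2}\le1/(\varepsilon^2\mu)$, and there we use $\delta_n\le\delta_0\le pR^2/2$. Together these give
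\begin{equation}\label{eq:upper}
\E\delta_n\le\Big(\Lambda+\frac12\Big)\Big(\frac{2\Lambda+3}{1-\varepsilon}+\frac1{\varepsilon^2}\Big)\frac{pR^2}{n},\qquad 0<\varepsilon<1 .
\end{equation}

\subsection{A lower bound for every order}
\label{sec:lower}

It suffices to treat scalar blocks, since $f$ may ignore all but one coordinate of each block. In both examples below,
\begin{equation}\label{eq:start}
x_0=-\one/p,\qquad x_*=0,\qquad f_*=0,\qquad pR^2=A^2=1 .
\end{equation}

The first example is that of~\cite{DT,KGHN}, with the parameter $b$ added. Put $a=1/(2n+b)$ and $f(x)=\phi(\one^\top x)$, where $\phi(y)=y^2/(2b)$ for $|y|\le ab$ and $\phi(y)=a|y|-a^2b/2$ otherwise. This instance is in $\mathcal{I}_b$. For any order, each of the first $n$ steps lowers $|\one^\top x|$ by $a$. So $|\one^\top x_n|=(n+b)a$ and $f(x_n)=a/2$, which gives
\begin{equation}\label{eq:ridge}
\Wb\ge\frac p{4n+2b}.
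\end{equation}

The logarithms come from the function $F$ of Lemma~\ref{lem:hard}.

\begin{lemma}\label{lem:mass}
Take $n$ steps on $F$ from~\eqref{eq:start}, in any order. Let $m\in\{1,\dots,p\}$ and $h=\sum_{k=0}^{m-1}1/(\beta+k)$.
\begin{itemize}
\item[(i)] If fewer than $m$ distinct coordinates are updated, then
\[
F(x_n)\ge\frac{c\,(1-m/p)^2}{2(\beta+m)} .
\]
\item[(ii)] Otherwise, let $S$ consist of the first $m$ distinct coordinates updated, and let $N$ count the updates of these coordinates other than their first updates. Then
\[
F(x_n)\ge c\sigma\Big(ch-\sigma(N+2m)-\frac mp\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $T$ be the set of updated coordinates, with $|T|=k<m$, and let $(z,u)$ be optimal in~\eqref{eq:hard} at $x_n$. By~\eqref{eq:kkt}, $u_i\le-1/p$ for $i\notin T$. The Cauchy--Schwarz inequality gives
\[
\Big(1-\frac kp\Big)^2\le\Big(\one^\top u-\sum_{i\in T}u_i\Big)^2
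\le(\beta+k)\Big(\frac{(\one^\top u)^2}\beta+\sum_{i\in T}u_i^2\Big)\le\frac{2(\beta+k)}{c}F(x_n).
\]

(ii) Consider an iterate at which exactly $k$ distinct coordinates have been updated. Use $u_i\le s+\sigma$ for these and $u_i\le-1/p$ for the others. Then
\[
-\beta s=\one^\top u\le k(s+\sigma)-\frac{p-k}p,
\qquad\text{so}\qquad
s\ge\frac{1-k(\sigma+1/p)}{\beta+k}\ge\frac1{\beta+k}-\sigma-\frac1p .
\]
If the next step is the first update of coordinate $i$, then by~\eqref{eq:kkt} that coordinate becomes
\[
-\frac1p-c\,(u_i-s)\ge-\frac1p+c\Big(s+\frac1p\Big)\ge\frac c{\beta+k}-\sigma-\frac1p .
\]
On the other hand, $\nabla_iF\le c\sigma$ everywhere, so no step lowers a coordinate by more than $\sigma$. Summing over $k=0,\dots,m-1$ gives
\[
\sum_{i\in S}x_n^{(i)}\ge ch-m\sigma-\frac mp-N\sigma .
\]
Finally, $\sigma z_i+u_i^2/2\ge\sigma(z_i+u_i)-\sigma^2/2$. We apply this for $i\in S$ and drop the other terms of~\eqref{eq:hard}, which are nonnegative. This gives $F(x_n)\ge c\sigma\big(\sum_{i\in S}x_n^{(i)}-m\sigma/2\big)$, and (ii) follows.
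\end{proof}

Now let $\Lambda\to\infty$. All limits below are uniform in $n$, $p$ and $b$. Choose
\[
\beta=b\Lambda,\qquad m=\lceil\nu/\Lambda^3\rceil,\qquad\sigma=\frac h{2n}.
\]
For large $\Lambda$ we have $p/b\ge\nu/b=e^\Lambda-1\ge2$ and so $1+p/\beta\le p/b$. Thus $\nabla F$ is $(p/b)$-Lipschitz and the instance is in $\mathcal{I}_b$. Since $\nu\ge e^\Lambda-1$, we also have
\[
c\to1,\qquad m\sim\frac\nu{\Lambda^3},\qquad\frac m\beta\sim\frac{e^\Lambda}{\Lambda^4},\qquad h=\ln\Big(1+\frac m\beta\Big)+O(1)\sim\Lambda .
\]
The bound in case (i) is therefore $(1-o(1))\Lambda^3/(2\nu)$, which eventually exceeds $\Lambda^2/(4n)$. In case (ii) we use $N\le n$ and obtain
\[
F(x_n)\ge\frac{ch^2}{2n}\Big(c-\frac12-\frac mn-\frac m{ph}\Big)=\Big(\frac14-o(1)\Big)\frac{\Lambda^2}n .
\]
The function $F$ does not depend on the order. Hence
\begin{equation}\label{eq:lower}
\Wb\ge\Big(\frac14-o(1)\Big)\frac{p\Lambda^2}n\qquad(\Lambda\to\infty).
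\end{equation}

\subsection{A deterministic order}
\label{sec:greedy}

If the order may look at the full gradient, then randomness is not needed, and $pR^2$ can be replaced by $A^2$. Let $H_k=1+\frac12+\dots+\frac1k$. At the current point $x$, write
\[
g=\nabla f(x),\qquad w=x-x_0,\qquad\gamma=\max_i\|g_i\|,\qquad\delta=f(x)-f_*,
\]
where $g_i$ and $w_i$ are the blocks of $g$ and $w$. These quantities are recomputed after every step.

\begin{algorithm}[H]
\caption{BCD with a corrected greedy order (in the variables where all $L_i=1$)}
\label{alg:greedy}

\textbf{Input}: $x_0\in\mathbb{R}^D$.

1: Set $\omega_i=0$ for $i=1,\dots,p$.

2: \textbf{for} rounds $k=1,2,\dots$

3: \quad \textbf{while} $\ve gw>k\gamma^2/4$, but at most $\lceil6H_k\rceil$ times:

4: \quad\quad Update a block that maximizes $\ve{g_i}{w_i}/\omega_i$ among those with $\omega_i>0$.

5: \quad Update a block with $\|g_i\|=\gamma$, and add $1/k$ to its weight $\omega_i$.
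\end{algorithm}

A block of weight zero has not moved. Since $\ve gw>0$ in line 4, some weight is then positive, and the line is well defined. By convexity,
\begin{equation}\label{eq:split}
\delta\le\ve g{x-x_*}\le\ve gw+\gamma A .
\end{equation}
During round $k$ we use the potential
\[
\Psi=\frac12\sum_{i:\,\omega_i>0}\frac{\|w_i\|^2}{\omega_i}+3k\delta .
\]
In line 4 the positive weights are at least $1/k$, and their sum is at most $H_k$. By~\eqref{eq:descent}, such a step changes $\Psi$ by at most
\begin{equation}\label{eq:correct}
-\frac{\ve{g_i}{w_i}}{\omega_i}+\frac{\|g_i\|^2}{2\omega_i}-\frac{3k}2\|g_i\|^2\le-\frac{\ve gw}{H_k}<0 .
\end{equation}
For line 5 we use the Cauchy--Schwarz inequality in the form
\[
\frac{\|w_i-g_i\|^2}{\omega_i+1/k}\le\frac{\|w_i\|^2}{\omega_i}+k\|g_i\|^2,
\]
where the first term on the right is absent if $\omega_i=0$. Let $\bar\delta$ and $\bar\gamma$ be the values just before line 5. That line and the passage from $k$ to $k+1$ together change $\Psi$ by at most
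\begin{equation}\label{eq:greedystep}
\frac k2\bar\gamma^2-\frac{3k}2\bar\gamma^2+3\bar\delta=3\bar\delta-k\bar\gamma^2 .
\end{equation}

There are two cases. If the loop ended because its test failed, then by~\eqref{eq:split} the quantity~\eqref{eq:greedystep} is at most $3\bar\gamma A-k\bar\gamma^2/4\le9A^2/k$. Otherwise line 4 was executed $\lceil6H_k\rceil$ times. Before each execution we had
\[
\bar\delta\le\delta\le\ve gw+\frac{k\gamma^2}4+\frac{A^2}k\le2\ve gw+\frac{A^2}k .
\]
By~\eqref{eq:correct}, these steps lowered $\Psi$ by at least $3(\bar\delta-A^2/k)$ in total. In both cases, round $k$ raises $\Psi$ by at most $9A^2/k$.

Initially $\Psi=3\delta_0\le3A^2/2$. After $K\ge0$ complete rounds we therefore have, with $H_0=0$,
\begin{equation}\label{eq:rounds}
\delta\le\frac{(3H_K+1/2)A^2}{K+1}.
\end{equation}

\section{New bounds of BCD}
\label{sec:results}

Take $\varepsilon=1/2$ in~\eqref{eq:upper} and note that $(2\Lambda+1)(2\Lambda+5)\le(2\Lambda+3)^2$. This gives the guarantee for the reinforced order.

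\begin{theorem}\label{thm:random}
For every instance in $\mathcal{I}_b$ and every $n\ge1$, Algorithm~\ref{alg:random} satisfies
\[
\E f(x_n)-f_*\le\Big(2\ln\Big(1+\frac{\min\{n,p\}}b\Big)+3\Big)^2\,\frac{pR^2}n .
\]
With $b=1$ this holds for every $f\in\mathcal{F}_{\mathbf{L},\mathbf{U}}(\mathbb{R}^D)$ that has a minimizer, and for every $x_0$.
\end{theorem}

Combining it with the lower bounds, we solve Problem~\eqref{P} up to absolute constants.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that for all $n,p\ge1$, all $b\in[1,p]$, all constants $L_i>0$ and all block sizes,
\[
c_0\,(1+\Lambda)^2\frac p{n+b}\le\Wb\le\Wo\le18\,(1+\Lambda)^2\frac p{n+b}.
\]
Moreover, as $\Lambda\to\infty$,
\[
\Big(\frac14-o(1)\Big)\frac{p\Lambda^2}n\le\Wb\le\Wo\le(2+o(1))\frac{p\Lambda^2}n .
\]
\end{theorem}

\begin{proof}
The second display follows from~\eqref{eq:lower} and from~\eqref{eq:upper} with $\varepsilon=\Lambda^{-1/3}$. In the first display, the upper bound follows from Theorem~\ref{thm:random} if $n\ge b$, and from $\delta_n\le\delta_0$ and~\eqref{eq:gap} if $n<b$. The lower bound follows from~\eqref{eq:lower} when $\Lambda$ exceeds a suitable absolute constant, and from~\eqref{eq:ridge} otherwise.
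\end{proof}

For the deterministic order we obtain a bound that does not involve $p$.

\begin{theorem}\label{thm:greedy}
For every $n\ge1$, the $n$th iterate of Algorithm~\ref{alg:greedy} satisfies
\[
f(x_n)-f_*\le2\,\big(3\ln(n+1)+4\big)^2\,\frac{A^2}n .
\]
For $p\ge n$, no order has a worst-case bound in terms of $A$ that is smaller by more than an absolute factor.
\end{theorem}

\begin{proof}
Let $K\le n$ be the number of rounds completed after $n$ steps. Round $k$ has at most $6H_k+2$ steps, so $n\le(K+1)(6H_{n+1}+2)$. By~\eqref{eq:rounds} and monotonicity, $\delta_n\le2(3H_{n+1}+1)^2A^2/n$, and $H_{n+1}\le1+\ln(n+1)$. The last claim is the lower bound of Theorem~\ref{thm:main} with $b=1$, because its instances have $A^2=pR^2$ by~\eqref{eq:start}.
\end{proof}

\begin{remark}
Take $b=1$ and let $n$ and $p$ tend to infinity. The optimal error is then the right side of~\eqref{eq:SL} multiplied by $\ln^2\min\{n,p\}$ and by a factor between $1-o(1)$ and $8+o(1)$.
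\end{remark}

\begin{remark}
Suppose that all $L_i$ equal $L_c$ and that $\nabla f$ is $\kappa L_c$-Lipschitz, where $1\le\kappa\le p$. For $n\ge p$, the known bound~\eqref{eq:LX} is of order $\kappa\,pR^2/n$ in the worst case. Theorem~\ref{thm:random} with $b=p/\kappa$ replaces $\kappa$ by $\ln^2(1+\kappa)$. This dependence on $\kappa$ is optimal, because both instances of Section~\ref{sec:lower} have $(p/b)$-Lipschitz gradients.
\end{remark}

\begin{remark}
The squared logarithm does not depend on the exact value of the stepsize. Let step $t$ use the stepsize $\theta_t/L_{i_t}$, where $0<\theta_-\le\theta_t\le\theta_+$ with fixed $\theta_\pm$, and where $\theta_t$ may also depend on $f$. In the proof of Lemma~\ref{lem:mass}(ii), a first update then produces at least $\theta_-c/(\beta+k)-\theta_+\sigma-1/p$, and a later update removes at most $\theta_+\sigma$. Part (i) is unchanged. The choice $\sigma=\theta_-h/(2\theta_+n)$ gives~\eqref{eq:lower} with $\theta_-^2/(4\theta_+)$ in place of $1/4$.
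\end{remark}

\section{Test of the classical orders}
\label{sec:test}

We now test the usual orders on the function~\eqref{eq:hard}. The result shows that the gain over~\eqref{eq:LX} cannot be obtained by a better analysis of those orders.

\begin{proposition}\label{prop:classical}
Let $p\ge8$ and $n\ge1$. Fix an oblivious order of one of two kinds: either the indices are independent with a common distribution, or each successive group of $p$ indices is a (possibly random) permutation of the blocks. Then there is an instance with
\[
\E f(x_n)-f_*\ge\frac{p^2R^2}{512\,(n+p)} .
\]
\end{proposition}

\begin{proof}
Select $q=\lceil p/2\rceil\ge4$ blocks. In the independent case take the least likely ones, each of which has probability at most $2/p$. On these blocks use the instance~\eqref{eq:hard}, \eqref{eq:start} with $q$ in place of $p$, and with
\[
\beta=1,\qquad\sigma=\frac1{8B},\qquad B=\frac{2n}p+2 .
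\]
The function ignores the other blocks, and $R^2=1/q\le2/p$.

Apply Lemma~\ref{lem:mass} with $m=1$, so that $c=1/2$ and $h=1$. Part (ii) gives
\[
F(x_n)\ge\frac\sigma2\Big(\frac14-\sigma(N+2)\Big).
\]
If no selected block is updated, then part (i) gives $F(x_n)\ge9/128$, so the same inequality holds with $N=0$. For both kinds of order, $\E N\le2n/p$. Hence
\[
\E F(x_n)\ge\frac1{128B}=\frac p{256(n+p)}\ge\frac{p^2R^2}{512(n+p)} .\qedhere
\]
\end{proof}

For $n\ge p$, Algorithm~\ref{alg:random} with $b=1$ thus improves on the worst case of each of these orders by a factor at least of order $p/\ln^2p$. The difference already appears during the first pass. For $n\le p$ the worst-case error of the classical orders stays of order $pR^2$, as at the starting point, while that of Algorithm~\ref{alg:random} falls like $pR^2\ln^2(n+1)/n$.

\section{Conclusion}

No order of the standard block gradient steps achieves the rate $pR^2/n$ suggested by the PEP calculation in~\cite{SL}. The optimal rate is larger by a factor of order $\ln^2(1+\min\{n,p\})$, and a random order that ignores the function attains it. We have not determined the leading constants. Theorem~\ref{thm:main} places them between $1/4$ and $2$, and it leaves open whether $\Wb$ and $\Wo$ are asymptotically equal.

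\appendix

\section{Proof of Lemma~\ref{lem:basic}}

Integrating the block Lipschitz condition along a segment gives
\[
f(x+\mathbf{U}_id)\le f(x)+\ve{\nabla_if(x)}d+\tfrac12\|d\|^2 .
\]
The choice $d=-\nabla_if(x)$ proves~\eqref{eq:descent}. Next let $v_i=x_0^{(i)}-x_*^{(i)}$, and assume $A>0$. The point $x_0$ is the convex combination, with weights $\|v_i\|/A$, of the points $x_*+A\,\mathbf{U}_iv_i/\|v_i\|$ for which $v_i\ne0$. Since $\nabla f(x_*)=0$, the displayed inequality bounds $f$ by $f_*+A^2/2$ at each of these points. Convexity gives the same bound at $x_0$.

\section{Proof of Lemma~\ref{lem:chernoff}}

For $\xi\in[0,1]$ we have $e^{-\varepsilon\xi}\le1-(\varepsilon-\varepsilon^2/2)\xi$. Conditioning successively gives
\[
\E\exp\Big(-\varepsilon\sum_t\xi_t\Big)\le\exp\big(-(\varepsilon-\varepsilon^2/2)\mu\big).
\]
By Markov's inequality, the probability in the lemma is at most $e^{\varepsilon(1-\varepsilon)\mu}$ times the right side. This product equals $e^{-\varepsilon^2\mu/2}$.

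\section{Proof of Lemma~\ref{lem:hard}}

Put $Q=c\,(\mathbf{I}_p+\one\one^\top/\beta)$. This matrix is positive definite, its diagonal entries equal $1$, and $\|Q\|\le1+p/\beta$. In terms of $Q$,
\[
F(x)=\min_{z\ge0}\Big\{c\sigma\one^\top z+\frac12(x-z)^\top Q(x-z)\Big\}.
\]
The expression in braces is jointly convex, strongly convex in $z$, and nonnegative for $z\ge0$. So the minimum is attained at a unique point, $F$ is convex, and $F\ge F(0)=0$.

Let $z$ be optimal at $x$, and let $u=x-z$. Using the same $z$ at $x+d$ gives
\begin{equation}\label{eq:model}
F(x+d)\le F(x)+\ve{Qu}d+\tfrac12d^\top Qd\qquad\text{for all }d .
\end{equation}
Hence $Qu$ is the only subgradient of $F$ at $x$. So $F$ is differentiable and $\nabla F(x)=Qu$, which is the first relation in~\eqref{eq:kkt}.

A differentiable convex function that exceeds each of its linearizations by at most $\ell\|d\|^2/2$ has an $\ell$-Lipschitz gradient~\cite[Theorem~2.1.5]{N04}. By~\eqref{eq:model}, this applies to $F$ with $\ell=\|Q\|$. It also applies to the restriction of $F$ to any line in the $i$th coordinate direction, with $\ell=Q_{ii}=1$.

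The second relation in~\eqref{eq:kkt} says that $z_i\ge0$. The third says that the partial derivative of the expression in braces with respect to $z_i$, namely $c\,(\sigma-u_i+s)$, is nonnegative at the minimizer.

\end{document}
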